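\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\newcommand{\R}{\mathbb R}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Sharp weighted $L^p$ estimates in an optimal-exit MFG]{Sharp weighted $L^p$ estimates in an optimal-exit MFG with time-measurable dynamics}
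\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a mean field game whose agents leave a bounded open set $\Omega\subset\R^d$, $d\ge2$, minimizing their exit time plus an exit cost $g$, under a speed limit $k$ determined by the crowd. Dweik and Mazanti proved that $L^p$ bounds on the density propagate when $\partial\Omega$ is $C^{1,1}$, $g$ is semi-concave, and $k$ is $C^{1,1}$ in time and space, with a constant depending on a lower bound on $\partial_tk$.

We assume that $k$ is measurable in time, Lipschitz in space, bounded above and away from zero, that its Laplacians along hyperplanes are bounded below, and that $\operatorname{Lip}(g)\sup k<1$. We prove, for every equilibrium in every such $\Omega$, an $L^p$ estimate with a sharp power of the distance to the boundary as a weight. The weight disappears if $\Omega$ satisfies a uniform exterior ball condition and $g$ is constant. For semi-concave $g$ it disappears under an additional lower bound on $|\nabla g|^2\partial_tk$ on the boundary only, and this bound cannot be omitted. As an application, we obtain equilibria with $L^1$ initial densities for a class of nonlocal models in which the agents who have left cause no congestion.
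\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describe equilibria of large populations in which each individual reacts to the distribution of the others. We study a model for the evacuation of a crowd, proposed by Mazanti and Santambrogio \cite{MS} and extended by Dweik and Mazanti \cite{DM}. Agents move in a bounded open set $\Omega\subset\R^d$, $d\geq2$, and each of them minimizes the time needed to reach $\partial\Omega$ plus a cost $g$ paid at the exit point. If $\rho_t$ is the distribution of the crowd, the speed of an agent cannot exceed $k(t,x)=K(\rho_t,x)$. A typical choice is
\begin{equation}\label{model}
K(\mu,x)=V\Big(\int_\Omega\chi(x-y)\psi(y)\diff\mu(y)\Big).
\end{equation}
The integral is over the open set $\Omega$, so agents who have left are not counted, and $k$ may jump in time.

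A basic question is whether the crowd can concentrate. The main result of Dweik and Mazanti \cite[Theorem 4.14]{DM} is the estimate $\|\rho_t\|_{L^p(\Omega)}\le C\|\rho_0\|_{L^p(\Omega)}$. It requires $\partial\Omega$ to be $C^{1,1}$, $g$ to be semi-concave, and $k$ to be $C^{1,1}$ in $(t,x)$, and $C$ depends on a lower bound on $\partial_tk$ in $\Omega$. The proof goes through the semi-concavity of the value function, for which such a lower bound is needed even when $g=0$ \cite[Remark 3.23]{DM}. Existence of equilibria has since been extended to several populations \cite{SM1}, state constraints \cite{SM2}, and metric spaces \cite{Ma}, but we know of no later improvement of the $L^p$ estimate. For first-order games with a fixed horizon, Hamiltonians measurable in time are considered in \cite{CCS}.

We show that the density can be controlled even when the value function is not semi-concave. Suppose that $k$ is measurable in $t$, Lipschitz in $x$, bounded above and away from zero, and that $\operatorname{Lip}(g)\sup k<1$. Suppose also that the Laplacians of $k(t,\cdot)$ along hyperplanes are uniformly bounded below. This follows from semi-convexity, and is strictly weaker if $d\ge3$. Let $\delta$ be the distance to $\partial\Omega$. Our main result (Theorem \ref{thm:main}) is that every equilibrium with absolutely continuous $\rho_0$ remains absolutely continuous in $\Omega$ and satisfies
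\begin{equation}\label{intro}
\|\delta^{m/p'}\rho_t\|_{L^p(\Omega)}\le C\|\delta^{m/p'}\rho_0\|_{L^p(\Omega)},\qquad t\ge0,\quad 1\le p\le\infty,
\end{equation}
with the following exponents.
\begin{itemize}
\item[(A)] $m=d-1$, with no further assumption on $\Omega$ or $g$.
\item[(B)] $m=1$, if $\Omega$ satisfies a uniform exterior ball condition, $g$ is semi-concave, and the Laplacians of $k(t,\cdot)$ along subspaces of codimension two are also bounded below.
\item[(C)] $m=0$, if $\Omega$ satisfies a uniform exterior ball condition, $g$ is semi-concave, and $|\nabla g|^2\partial_tk$ is bounded below on $\partial\Omega$, in the weak sense \eqref{H6}.
\end{itemize}
Case (C) contains \cite[Theorem 4.14]{DM} for $d\geq2$. For the minimal-time game, where $g=0$, it requires no regularity in time at all. The exponents in (A) and (B) cannot be lowered, the boundary condition in (C) cannot be omitted, and the second-order assumption on $k$ cannot be replaced by $k\in C^{1,\alpha}$ with $\alpha<1$ (Section \ref{sec:sharp}). We also obtain equilibria for \eqref{model} in arbitrary bounded open sets, with $L^1$ initial densities, when $V$ is $C^{1,1}$ and either $\chi$ is $C^{1,1}$, or $\chi$ is Lipschitz and semi-concave and $V$ is non-increasing (Corollary \ref{cor:model}). This extends \cite[Theorem 4.18]{DM}.

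The proof uses the fact that agents move orthogonally to the level sets of the value function. Compression is therefore governed by the mean curvature of these sets, and their second fundamental form solves a Riccati equation in which $\partial_tk$ does not appear. This derivative enters only through the final condition, in one direction, multiplied by $|\nabla g|^2$. We carry out this computation for smooth approximate problems. Approximation alone would control only some of the optimal trajectories, which need not be unique. To control all of them, we first increase the speed slightly near the set under study, so that every agent who may pass through it is forced to pass close to it.

Several ingredients come from earlier work. The Riccati equation is the Raychaudhuri equation for the light rays of the metric $-k^2\mathrm dt^2+|\mathrm dx|^2$, and we use it as in the area theorem of general relativity; see \cite{CDGH}, and \cite{Ke,CMM} for formulations by optimal transport. Lemma \ref{lem:balls} is a form of the interior ball property of reachable sets \cite{ACM,CF}. Approximating the target by finitely many points or spheres is a device from the theory of transport densities \cite{Sa,DS,Dw}, where the exterior ball condition and the exponent $d/(d-1)$ of Corollary \ref{cor:st} also occur. Selecting minimizers by a small perturbation is familiar from Aubry--Mather theory \cite{Mane}. The fixed-point scheme for existence is that of \cite{CC,MS,DM}.

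Section \ref{sec:not} fixes the notation. Section \ref{sec:oc} deals with the control problem of one agent and ends with a volume estimate for optimal trajectories. Section \ref{sec:mfg} contains the $L^p$ estimates, the existence results, and the examples.

\section{Notations and definitions}\label{sec:not}

Throughout, $d\ge2$, the set $\Omega\subset\R^d$ is nonempty, bounded, and open, and $\delta(x)=\dist(x,\R^d\setminus\Omega)$. We write $\R^+=[0,\infty)$, $B(x,r)$ for open balls, and $p'$ for the conjugate exponent of $p$. The symbols $\nabla$ and $\nabla^2$ refer to the space variable. If $W\subset\R^d$ is a linear subspace with orthonormal basis $(w_j)$, the \emph{Laplacian along $W$} is
\[
\Delta_Wf=\sum_j\nabla^2f\,w_j\cdot w_j,
\]
understood in the sense of distributions when $f$ is not smooth. We set $\Delta_{\{0\}}f=0$.

The space $\mathcal P(X)$ of Borel probability measures on $X$ carries the weak topology, and $\Gamma=C(\R^+,\Ob)$ carries the topology of locally uniform convergence. For a curve $\gamma$, we set $e_t(\gamma)=\gamma(t)$ and let $\tau_\gamma$ be the first time at which $\gamma$ belongs to $\partial\Omega$. For a measure $\eta$ on $\Gamma$, we set $\rho^\eta_t=(e_t)_\#\eta$. When the restriction of a measure to $\Omega$ has a density, the same symbol denotes this density.

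Unless stated otherwise, $C$ denotes constants depending only on $d$, $\diam\Omega$, and the constants in those of the hypotheses \eqref{H1}--\eqref{H6} that are in force.

\section{The exit-time control problem}\label{sec:oc}

In this section the speed limit is a given function of $(t,x)$. We first collect the facts that hold without regularity in time. We then estimate Jacobians in smooth problems, and finally return to the nonsmooth problem.

\subsection{Definition and first properties}

We always assume that
\begin{gather}
k:\R^+\times\Ob\to[k_{\min},k_{\max}]\text{ is Borel},\quad k_{\min}>0,\quad k(t,\cdot)\text{ is $L_1$-Lipschitz for all $t$},\tag{H1}\label{H1}\\
g:\partial\Omega\to\R\text{ is $\lambda$-Lipschitz},\qquad\lambda k_{\max}<1.\tag{H2}\label{H2}
\end{gather}
We regard $k$ as defined on $\R\times\R^d$ with the same bounds, for instance by the formula
\[
\min\Big\{k_{\max},\ \inf_{y\in\Ob}\big[k(\max\{t,0\},y)+L_1|x-y|\big]\Big\}.
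\]
A continuous curve $\gamma$ in $\R^d$ is \emph{$k$-admissible} if
\begin{equation}\label{adm}
|\gamma(t_2)-\gamma(t_1)|\le\int_{t_1}^{t_2}k(t,\gamma(t))\diff t\qquad\text{whenever }t_1\le t_2.
\end{equation}
For $(t_0,x)\in\R^+\times\Ob$, let
\[
\Phi(t_0,x)=\min\big\{s+g(\gamma(s)):\gamma\text{ is $k$-admissible on }[t_0,s],\ \gamma(t_0)=x,\ \gamma(s)\in\partial\Omega\big\}.
\]
The minimum exists by the Arzel\`a--Ascoli theorem. The \emph{value function} is $\varphi(t,x)=\Phi(t,x)-t$.

By \eqref{H2}, the quantity $s+g(\gamma(s))$ is strictly increasing on the set of times at which an admissible curve lies on $\partial\Omega$. Hence a minimizing curve ends at $s=\tau_\gamma$, and the extension of $k$ plays no role. We extend such a curve by a constant after $\tau_\gamma$ and call it an \emph{optimal trajectory}. Its initial time is $0$ unless another one is specified. By concatenation, $\Phi(t,\gamma(t))$ is non-decreasing along admissible curves in $\Ob$, and constant along optimal trajectories up to time $\tau_\gamma$.

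The next two lemmas are variants of \cite[Propositions 3.7 and 3.9]{DM}.

\begin{lemma}\label{lem:tau}
Let $C_0=(k_{\min}^{-1}+\lambda)/(1-\lambda k_{\max})$. An optimal trajectory with initial time $t_0$ satisfies
\[
k_{\max}^{-1}\,\delta(\gamma(t))\le\tau_\gamma-t\le C_0\,\delta(\gamma(t)),\qquad t_0\le t\le\tau_\gamma.
\]
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, write $\delta=\delta(\gamma(t))$ and compare $\gamma$ with the segment from $\gamma(t)$ to a nearest boundary point $z$, run at speed $k_{\min}$:
\[
\tau_\gamma-t\le k_{\min}^{-1}\delta+g(z)-g(\gamma(\tau_\gamma))\le k_{\min}^{-1}\delta+\lambda\big(\delta+k_{\max}(\tau_\gamma-t)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clock}
Let $k$ and $\tilde k$ satisfy \eqref{H1}, let $\gamma$ be $k$-admissible on $[t_0,s]$, and let $\tilde t_0\ge0$. There is a $\tilde k$-admissible curve on an interval $[\tilde t_0,\tilde s]$, with the same endpoints as $\gamma$, such that
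\[
\tilde s-s=\omega_0\,(\tilde t_0-t_0)-\int_{t_0}^s\omega(t)\,(\tilde k-k)(t,\gamma(t))\diff t,\qquad\omega_0,\ \omega(t)\in[c_0,1/c_0].
\]
Here $c_0>0$ depends only on $k_{\min}$, $k_{\max}$, $L_1$, and an upper bound on $s-t_0$.
\end{lemma}

\begin{proof}
Let $\sigma(t)=\int_{t_0}^tk(\cdot,\gamma)$. Then $\gamma=P\circ\sigma$ with $P$ $1$-Lipschitz, and we extend $P$ to $\R$ by constants. Solve $\tilde\sigma'=\tilde k(t,P(\tilde\sigma))$ on $\R$ with $\tilde\sigma(\tilde t_0)=0$, and define $\tilde s$ by $\tilde\sigma(\tilde s)=\sigma(s)$. The required curve is $P\circ\tilde\sigma$. Indeed, on $[t_0,s]$ the difference $D=\tilde\sigma-\sigma$ satisfies
\[
D'=b(t)D+(\tilde k-k)(t,\gamma(t)),\qquad|b|\le L_1.
\]
Moreover $D(t_0)=\kappa_0(t_0-\tilde t_0)$ and $D(s)=\kappa_1(s-\tilde s)$ for some $\kappa_0,\kappa_1\in[k_{\min},k_{\max}]$. The formula follows by variation of constants.
\end{proof}

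\begin{proposition}\label{prop:HJ}
The function $\varphi$ is Lipschitz continuous and equals $g$ on $\R^+\times\partial\Omega$. For almost every $(t,x)\in\R^+\times\Omega$, one has $\nabla\varphi\ne0$ and $-\partial_t\varphi+k|\nabla\varphi|=1$ at $(t,x)$, and every optimal trajectory with $\gamma(t)=x$ has right derivative $-k\nabla\varphi/|\nabla\varphi|$ there.
\end{proposition}

\begin{proof}
The boundary condition follows from \eqref{H2}. The two lemmas give
\[
c_0h\le\Phi(t+h,x)-\Phi(t,x)\le h/c_0,\qquad h\geq0.
\]
Also $\Phi(t,y)\le\Phi(t+|x-y|/k_{\min},x)$, so $\Phi$ is Lipschitz.

For almost every $(t,x)$, the function $\Phi$ is differentiable at $(t,x)$ and $t$ is a Lebesgue point of $k(\cdot,x)$. Fix such a point. Monotonicity of $\Phi$ along the solutions of $\gamma'=k(\cdot,\gamma)e$, $|e|=1$, gives $\partial_t\Phi\ge k|\nabla\Phi|$. If $\gamma$ is optimal from $(t,x)$, any cluster point $v$ of $(\gamma(t+h)-x)/h$ as $h\downarrow0$ satisfies $|v|\le k(t,x)$ and $\partial_t\Phi+v\cdot\nabla\Phi=0$. Thus $k|\nabla\Phi|=\partial_t\Phi\ge c_0$ and $v=-k\nabla\Phi/|\nabla\Phi|$.
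\end{proof}

We shall approximate both the speed and the exit. A \emph{target} is a nonempty compact set $\mathcal T\subset\R^d\times\R$ of pairs formed by a position and a cost. A \emph{minimizer for $(k,\mathcal T)$ from $x$} is a triple $(\gamma,s,c)$ minimizing $s+c$ among those for which $\gamma$ is $k$-admissible on $[0,s]$, $\gamma(0)=x$, and $(\gamma(s),c)\in\mathcal T$. No other constraint is imposed on $\gamma$. Minimizers exist, and we extend them by a constant after time $s$.

\begin{lemma}\label{lem:stab}
Let $k_n$ and $k$ satisfy \eqref{H1} with the same constants, and let $k_n(\cdot,x)\to k(\cdot,x)$ in $L^1_{\mathrm{loc}}(\R^+)$ for each $x\in\Ob$. Let $\mathcal T_n$ be uniformly bounded targets and $0\le\lambda'<1/k_{\max}$. Assume that:
\begin{enumerate}
\item for each $z\in\partial\Omega$, the point $(z,g(z))$ is the limit of a sequence $(z_n,c_n)\in\mathcal T_n$;
\item each cluster point $(z,c)$ of a sequence $(z_n,c_n)\in\mathcal T_n$ satisfies $z\notin\Omega$ and $g(y)\le c+\lambda'|y-z|$ for all $y\in\partial\Omega$.
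\end{enumerate}
If $(\gamma_n,s_n,c_n)$ is a minimizer for $(k_n,\mathcal T_n)$ from $x_n\in\Ob$, then, along a subsequence, $\gamma_n$ converges uniformly to an optimal trajectory $\gamma$ for $k$, and $s_n\to\tau_\gamma$.
\end{lemma}

\begin{proof}
By the uniform Lipschitz bound, $\sup_{x\in\Ob}|k_n-k|(\cdot,x)\to0$ in $L^1_{\mathrm{loc}}$. We may assume $x_n\to x$. Join $x_n$ to $x$ by a segment, follow an optimal trajectory from $x$ reparametrized by Lemma \ref{lem:clock}, and end with a segment to the point given by (a). This competitor shows that $\limsup(s_n+c_n)\le\Phi(0,x)$.

Along a subsequence, $(\gamma_n,s_n,c_n)\to(\gamma,s,c)$. By (b), $\tau:=\tau_\gamma\le s$. Passing to the limit in \eqref{adm}, we see that $\gamma$ is $k$-admissible on $[0,\tau]$. Using (b) again,
\[
\Phi(0,x)\le\tau+g(\gamma(\tau))\le\tau+c+\lambda'k_{\max}(s-\tau)\le\Phi(0,x)-(1-\lambda'k_{\max})(s-\tau).
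\]
Hence $s=\tau$ and $\gamma$ is optimal.
\end{proof}

The lemma applies when every $\mathcal T_n$ is the graph of $g$. In particular, the optimal trajectories form a compact subset of $\Gamma$.

\subsection{Pontryagin Maximum Principle and Jacobian estimates}

In this subsection $k$ satisfies \eqref{H1} and is smooth on $\R\times\R^d$, with bounded derivatives of all orders. The target is
\begin{equation}\label{target}
\mathcal T=\bigcup_{i=1}^n\{(z,g_i(z)):z\in S_i\},
\end{equation}
where the $S_i$ are spheres and the $g_i$ are smooth on $\R^d$. An \emph{extremal} is a solution, defined for all times, of
\begin{equation}\label{ext}
\gamma'=k(t,\gamma)u,\qquad u'=-\nabla k(t,\gamma)+(\nabla k(t,\gamma)\cdot u)u,\qquad|u|=1.
\end{equation}

Let $(\gamma,s,c)$ be a minimizer with $s>0$, $z=\gamma(s)\in S_i$, and $c=g_i(z)$, and write $\gamma'=ku$ with $|u|\le1$. The Maximum Principle with free final time \cite[Chapter 8]{Vi} provides $p_0\in\{0,1\}$ and an arc $p$, not both zero, with
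\[
p'=-(u\cdot p)\nabla k,\qquad u\cdot p=-|p|,\qquad p(s)-p_0\nabla g_i(z)\perp T_zS_i,\qquad k(s,z)|p(s)|=p_0.
\]
If $p_0=0$, then $p\equiv0$. So $p_0=1$, the arc $p$ does not vanish, and $u=-p/|p|$. It follows that $(\gamma,u)$ solves \eqref{ext} on $[0,s]$ and
\begin{equation}\label{transv}
u(s)+k(s,z)\nabla g_i(z)\perp T_zS_i.
\end{equation}

We transport vectors along an extremal by the equation
\begin{equation}\label{transport}
\zeta'=(\nabla k\cdot\zeta)u-(u\cdot\zeta)\nabla k.
\end{equation}
Its matrix is skew-symmetric, so it preserves scalar products, and $u$ is one of its solutions. The next lemma will exclude both merging and conjugate points.

\begin{lemma}\label{lem:balls}
Let $(\gamma,u)$ and $(\hat\gamma,\hat u)$ be extremals. Assume that $(\gamma,s,c)$ is a minimizer, that $(\hat\gamma(\hat s),\hat c)\in\mathcal T$, and that $\hat s+\hat c\le s+c$. If $0<h\le t\le\min\{s,\hat s\}-h$, then, at time $t$,
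\begin{equation}\label{balls}
r_0^2|\hat u-u|^2\le|\hat\gamma-\gamma|^2+2r_0(\hat\gamma-\gamma)\cdot(\hat u+u),
\end{equation}
where $r_0>0$ depends only on the function $k$ and on $h$.
\end{lemma}

\begin{proof}
Let $(x,v)$ be any extremal and let $\zeta$ be transported along it, with $|\zeta-v|<1$. Then $b=v\cdot\zeta\in(0,2)$ is constant and $|\zeta|^2<2b$. Fix $t_*$, and set $\alpha=k_{\min}/4$, $\epsilon(t')=\alpha(t_*-t')$, and $\tilde x=x+\epsilon\zeta$. Evaluating $k$ and $\nabla k$ along $x$, we have
\[
\tilde x'=\kappa v-\alpha\zeta-\epsilon b\nabla k,\qquad\kappa=k+\epsilon\nabla k\cdot\zeta.
\]
For small $|\epsilon|$ we have $\kappa\ge2\alpha$, so $|\kappa v-\alpha\zeta|^2\le\kappa^2-\alpha\kappa b\le(\kappa-\alpha b/2)^2$. Therefore
\[
|\tilde x'|\le\kappa-b\,(\alpha/2-L_1|\epsilon|),\qquad k(t',\tilde x)\ge\kappa-b\,\epsilon^2\|\nabla^2k\|_\infty.
\]
We may decrease $h$ below a threshold depending only on $k$, and then $|\tilde x'|<k(t',\tilde x)$ for $|t'-t_*|\le h$.

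Let $r_0=\alpha h$. Apply this construction to $\gamma$ with $t_*=t-h$. Every point of $B(\gamma(t)-r_0u(t),r_0)$ can then be reached at time $t$ from $\gamma(t-h)$, at less than full speed. Apply it to $\hat\gamma$ with $t_*=t+h$. From every point of $B(\hat\gamma(t)+r_0\hat u(t),r_0)$ at time $t$, one can reach $\hat\gamma(t+h)$ at time $t+h$.

If these balls met, concatenation would give a minimizer from $\gamma(0)$ that does not move at full speed, contrary to the Maximum Principle. Thus $|\hat\gamma-\gamma+r_0(\hat u+u)|\ge2r_0$ at time $t$, and squaring gives \eqref{balls}.
\end{proof}

Let $N_i$ be the set of final data $\xi=(s,z,u(s))\in\R\times S_i\times\mathbb S^{d-1}$ that satisfy \eqref{transv} and $k(s,z)|\nabla g_i(z)|<1$. It consists of two disjoint smooth graphs over an open subset of $\R\times S_i$, and we give each the measure $\mathrm ds\,\mathrm d\mathcal H^{d-1}(z)$. Let $N$ be the disjoint union of the $N_i$. For $\xi\in N_i$, let $(X_t(\xi),U_t(\xi))$ be the extremal with these final data, $\mathcal C(\xi)=s+g_i(z)$ its cost, and $J_t(\xi)\ge0$ the Jacobian of the smooth map $X_t:N\to\R^d$.

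\begin{proposition}\label{prop:jac}
Let $\xi=(s,z,u(s))\in N_i$ with $s>0$, set $\gamma(t)=X_t(\xi)$, and assume that $(\gamma,s,g_i(z))$ is a minimizer. Let $m\in\{0,1,d-1\}$ and $L>1$ satisfy the following conditions:
\begin{enumerate}
\item $s\le L$ and $k(s,z)|\nabla g_i(z)|\le1-1/L$;
\item $\Delta_Wk(t,\gamma(t))\ge-\Lambda(t)$ whenever $\dim W\in\{d-1,d-1-m\}$, where $\Lambda\ge0$ and $\int_0^s\Lambda\le L$;
\item if $m<d-1$, then $S_i$ has radius at least $1/L$ and $|\nabla^2g_i(z)|\le L$;
\item if $m=0$, then $|\nabla g_i(z)|^2\partial_tk(s,z)\ge-L$.
\end{enumerate}
Then, with $C$ depending only on $d$, $k_{\min}$, $k_{\max}$, $L_1$, and $L$,
\[
J_t(\xi)>0\quad\text{and}\quad J_0(\xi)\le C\Big(\frac{s}{s-t}\Big)^mJ_t(\xi)\qquad\text{for }0<t<s.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: linearization.} Write $u=U_t(\xi)$ and $a=\nabla k\cdot u$. Any derivative $(y,w)$ of $(X_t,U_t)$ with respect to $\xi$ satisfies $w\cdot u=0$ and
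\[
y'=(\nabla k\cdot y)u+kw,\qquad w'=-\nabla^2k\,y+(\nabla^2k\,y\cdot u+\nabla k\cdot w)u+aw.
\]
In particular $(y\cdot u)'=a\,(y\cdot u)$.

Consider a curve of final data along which $\mathcal C$ is constant, and denote derivatives along it by dots. Then $\dot s=-\nabla g_i\cdot\dot z$, and \eqref{transv} gives
\begin{equation}\label{snell}
u(s)\cdot\dot z=k(s,z)\dot s.
\end{equation}
Differentiating $X_s(\xi)=z$, we get
\begin{equation}\label{ys}
y(s)=\dot z-k\dot s\,u(s)=\dot z-(u(s)\cdot\dot z)u(s).
\end{equation}
Hence $y\cdot u=0$ at all times. This argument applies at every point of $N$, so
\begin{equation}\label{gauss}
U_t\cdot\mathrm dX_t=0\quad\text{on each level set of }\mathcal C.
\end{equation}
At the given point $\xi$, condition (a) and \eqref{ys} also give $|y(s)|\le|\dot z|\le C|y(s)|$.

Let $E_1,\dots,E_{d-1}$ be an orthonormal frame of $u^\perp$ solving \eqref{transport}. Let $\dot z$ run through an orthonormal basis of $T_zS_i$, and let $Y$ and $Z$ be the matrices whose columns are the coordinates of the corresponding $y$ and $w$ in this frame. Since each $E_j'$ is parallel to $u$,
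\begin{equation}\label{jacobi}
Y'=kZ,\qquad Z'=-RY+aZ,\qquad R_{jl}=\nabla^2k\,E_j\cdot E_l.
\end{equation}
The variation of $s$ with $z$ fixed has $y(s)=-ku(s)$. Computing in the coordinates $(\mathcal C,z)$, we obtain
\begin{equation}\label{J}
J_t(\xi)=k(s,z)\exp\Big(-\int_t^sa\Big)\,|\det Y(t)|.
\end{equation}

\emph{Step 2: the Riccati equation.} The matrix $Y(s)$ is invertible by Step 1. Let $0<t<s$, and let $\epsilon\mapsto\xi_\epsilon$ be a smooth curve in the level set of $\mathcal C$ with $\xi_0=\xi$. Taylor expansion, together with \eqref{gauss} and its derivative along the curve, yields
\[
(X_t(\xi_\epsilon)-X_t(\xi))\cdot(U_t(\xi_\epsilon)+U_t(\xi))=O(\epsilon^3).
\]
Dividing \eqref{balls} by $\epsilon^2$ and letting $\epsilon\to0$, we find $r_0|w(t)|\le|y(t)|$. So $y(t)=0$ forces $(y,w)\equiv0$, and then $\dot z=0$. Thus $Y$ is invertible on $(0,s]$, and $J_t(\xi)>0$ there.

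The exterior derivative of \eqref{gauss} shows that $Y^{\mathsf T}Z$ is symmetric. Hence $A=ZY^{-1}$ is symmetric, and \eqref{jacobi} gives
\begin{equation}\label{riccati}
A'=-kA^2+aA-R,\qquad(\log|\det Y|)'=k\Tr A.
\end{equation}

\emph{Step 3: the final condition.} Take a curve in the level set along which $z$ is a geodesic of $S_i$, and let $\dot u$ be the derivative of the final direction. At time $s$ we have $w=\dot u-\dot s\,u'$, and so $w\cdot y=\dot u\cdot\dot z+\dot s\,\nabla k\cdot y$. We compute $\dot u\cdot\dot z$ by differentiating \eqref{snell}, using $\ddot s=-\nabla^2g_i\,\dot z\cdot\dot z-\nabla g_i\cdot\ddot z$. The result is
\begin{equation}\label{final}
A(s)y\cdot y=-(u+k\nabla g_i)\cdot\ddot z-k\nabla^2g_i\,\dot z\cdot\dot z+\dot s\,\nabla k\cdot(\dot z+y)+\partial_tk\,(\nabla g_i\cdot\dot z)^2.
\end{equation}
If $m<d-1$, the first three terms are bounded by $C|y|^2$ in absolute value, by (a) and (c). The last term vanishes on a subspace of dimension at least $d-2$. If $m=0$, it is at least $-C|y|^2$ for all $y$, by (d).

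In every case, $A(s)\ge-C$ on a subspace of $u(s)^\perp$ of dimension $d-1-m$. We choose the frame so that the vectors $E_j(s)$ with $j>m$ span this subspace.

\emph{Step 4: comparison.} Set $\theta(t)=\exp(-\int_0^ta)$ and $\sigma(t)=\int_t^sk/\theta$. Then $C^{-1}\le\theta\le C$, and $\sigma(t)$ is comparable to $s-t$. Since $(A^2)_{jj}\ge A_{jj}^2$, equation \eqref{riccati} gives, for any $C^1$ function $f$,
\[
(\theta f^2A_{jj})'\le\theta\big(2ff'A_{jj}-kf^2A_{jj}^2-f^2R_{jj}\big)\le\theta\big((f')^2/k-f^2R_{jj}\big).
\]
Fix $t\in(0,s)$ and let $f=\sigma/\sigma(t)$ on $[t,s]$. Then $0\le f\le1$, $f(t)=1$, $f(s)=0$, and $\int_t^s\theta(f')^2/k=1/\sigma(t)$. We use the last inequality with this $f$ for $j\le m$, and with the constant $1$ for $j>m$. By (b), the terms containing $R$ add up to
\[
f^2\sum_{j\le m}R_{jj}+\sum_{j>m}R_{jj}=f^2\Tr R+(1-f^2)\sum_{j>m}R_{jj}\ge-\Lambda.
\]
Summing over $j$, integrating over $[t,s]$, and using Step 3, we get
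\[
\theta(t)\Tr A(t)\ge-\frac{m}{\sigma(t)}-C.
\]
By \eqref{riccati}, $(\log|\det Y|)'\ge m(\log\sigma)'-C$ on $(0,s)$. Integrate from $t'>0$ to $t$, let $t'\to0$, and use \eqref{J}.
\end{proof}

\subsection{Compression of volumes along optimal trajectories}

We return to a function $k$ that is only measurable in time. Our second-order assumption is that, for some $L_2\geq0$,
\begin{equation}
\Delta_Wk(t,\cdot)\ge-L_2\ \text{ in }\mathcal D'(\Omega),\quad\text{for all $t$ and all $W$ with }\dim W=d-1.\tag{H3}\label{H3}
\end{equation}
For better estimates near the exit, we assume that there are $r>0$ and $M\ge0$ such that each $z\in\partial\Omega$ admits a unit vector $\nu_z$ and a vector $q_z$, with $|q_z|\le\lambda$, for which
\begin{equation}
B(z+r\nu_z,r)\cap\Omega=\emptyset,\qquad g(y)\le g(z)+q_z\cdot(y-z)+M|y-z|^2\quad\text{for all }y\in\partial\Omega.\tag{H4}\label{H4}
\end{equation}
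We combine \eqref{H4} with one of the following conditions, in which $\ell\geq0$:
\begin{gather}
\text{the inequality in \eqref{H3} also holds when }\dim W=d-2,\tag{H5}\label{H5}\\
t\mapsto|q_z|^2k(t,z)+\ell t\ \text{ is non-decreasing for every }z\in\partial\Omega.\tag{H6}\label{H6}
\end{gather}
The three cases of the introduction are
\begin{equation}\label{cases}
\begin{array}{lll}
\text{(A)}&\text{\eqref{H1}--\eqref{H3}},&m=d-1;\\
\text{(B)}&\text{\eqref{H1}--\eqref{H5}},&m=1;\\
\text{(C)}&\text{\eqref{H1}--\eqref{H4} and \eqref{H6}},\quad&m=0.
\end{array}
\end{equation}

\begin{remark}
Uniform semi-convexity of $k(t,\cdot)$ implies \eqref{H3} and \eqref{H5}. For $d\ge3$, condition \eqref{H3} does not imply semi-convexity. Indeed, for small $\epsilon>0$, the locally Lipschitz function $|x|^{-\epsilon}(x_1^2+\dots+x_{d-1}^2-x_d^2/2)$ has nonnegative Laplacians along all hyperplanes, and is not semi-convex on the $x_d$-axis.

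Condition \eqref{H4} holds if $\partial\Omega$ is $C^{1,1}$ and $g$ is the restriction of a semi-concave function. One takes for $q_z$ the tangential part of a supergradient, whose norm is at most $\lambda$ by \eqref{H2}. If $g$ is constant, one may take $q_z=0$, and \eqref{H6} is then void.
\end{remark}

For $F\subset\Omega$ and $t\geq0$, define
\[
\mathcal S_t(F)=\{\gamma(0):\gamma\text{ is an optimal trajectory and }\gamma(t)\in F\}.
\]
If $F$ is compact, then $\mathcal S_t(F)$ is a compact subset of $\Omega$. Let $\mm$ be the measure $\delta^{-m}\diff x$ on $\Omega$.

\begin{theorem}\label{thm:comp}
In each of the cases \eqref{cases},
\[
\mm(\mathcal S_t(F))\le C\,\mm(F)\qquad\text{for all $t\ge0$ and all compact }F\subset\Omega.
\]
\end{theorem}

\begin{proof}
We may assume that $t>0$ and that $G=\mathcal S_t(F)$ is nonempty. Let $\beta>0$ be so small that $F_\beta=\{x:\dist(x,F)\le\beta\}$ is contained in $\Omega$. We prove that $\mm(G)\le C\mm(F_\beta)$ with $C$ independent of $\beta$. The theorem follows as $\beta\to0$.

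\emph{Step 1: selection of trajectories.} Choose a smooth function $\phi\ge0$, positive on $\{t\}\times F$, with compact support in
\[
\{(t',x):\dist(x,F)+2k_{\max}|t'-t|<\beta\},
\]
and set $\tilde k=k+\phi$. Fix $k_{\max}'\in(k_{\max},2k_{\max})$ with $\lambda k_{\max}'<1$, independently of $\beta$. After multiplying $\phi$ by a small number, $\tilde k$ satisfies the same hypotheses as $k$, with $k_{\max}'$, $L_1+1$, $L_2+1$ in place of $k_{\max}$, $L_1$, $L_2$.

Let $x\in G$, and apply Lemma \ref{lem:clock} to an optimal trajectory from $x$ that lies in $F$ at time $t$. It shows that the optimal cost from $x$ is strictly smaller for $\tilde k$ than for $k$. So no $\tilde k$-optimal trajectory from $x$ is $k$-admissible, and the graph of each of them meets the support of $\phi$. These trajectories are $2k_{\max}$-Lipschitz. Consequently \emph{every} $\tilde k$-optimal trajectory from $G$ satisfies
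\begin{equation}\label{forced}
\dist(\gamma(t),F)<\beta.
\end{equation}
From now on $k_{\max}$, $L_1$, $L_2$, and $C_0$ refer to the enlarged constants.

\emph{Step 2: regularization of the speed.} Let $k_\varepsilon$ be the convolution of $\tilde k$, in time and space, with a standard nonnegative mollifier supported in the ball of radius $\varepsilon$. It satisfies \eqref{H1}, and $|\nabla^2k_\varepsilon|\le C/\varepsilon$. Together with \eqref{H3}, and \eqref{H5} in case (B), this gives
\begin{equation}\label{hess}
\Delta_Wk_\varepsilon\ge-L_2-C\varepsilon^{-1}\mathbf 1_{\{\delta\le\varepsilon\}}\qquad\text{if }\dim W\in\{d-1,d-1-m\}.
\end{equation}
In case (C), fix $z\in\partial\Omega$ and write $\tilde k(t',x)=\tilde k(t',z)+[\tilde k(t',x)-\tilde k(t',z)]$. The bracket is at most $L_1\varepsilon$ in absolute value on $B(z,\varepsilon)$, so it contributes at most $C$ to $|\partial_tk_\varepsilon(\cdot,z)|$. By \eqref{H6},
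\begin{equation}\label{dt}
|q_z|^2\,\partial_tk_\varepsilon(\cdot,z)\ge-C\qquad\text{for all }z\in\partial\Omega.
\end{equation}
By Lemma \ref{lem:stab} and the compactness of $G$, we can fix $\varepsilon$ so that \eqref{forced} holds for every $k_\varepsilon$-optimal trajectory from $G$.

\emph{Step 3: regularization of the exit.} Let $(z_i)_{i\ge1}$ be dense in $\partial\Omega$. We define targets $\mathcal T_n$ of the form \eqref{target}. In case (A), take $S_i=\partial B(z_i,1/n)$ and $g_i\equiv g(z_i)$ for $i\le n$. The assumptions of Lemma \ref{lem:stab} then hold with $\lambda'=\lambda$.

In cases (B) and (C), fix $\Theta>1$ such that $\lambda'=\lambda\frac{\Theta+1}{\Theta-1}<1/k_{\max}$, and take
\[
S_i=\partial B\big(z_i+\tfrac r2\nu_{z_i},\tfrac r2\big),\qquad g_i(x)=g(z_i)+q_{z_i}\cdot(x-z_i)+M\Theta^2|x-z_i|^2.
\]
The sphere $S_i$ contains $z_i$ and does not meet $\Omega$. For $x\in S_i$ one has $|x-z_i-r\nu_{z_i}|^2=r^2-|x-z_i|^2$, and hence
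\begin{equation}\label{close}
|x-z_i|^2\le2r\dist(x,\Ob).
\end{equation}
Let $y\in\partial\Omega$. If $|y-z_i|\le\Theta|x-z_i|$, then \eqref{H4} gives $g(y)\le g_i(x)+\lambda|y-x|$. Otherwise $|x-z_i|\le|y-x|/(\Theta-1)$, and \eqref{H2} gives
\[
g(y)\le g_i(x)+\lambda|y-x|+2\lambda|x-z_i|\le g_i(x)+\lambda'|y-x|.
\]
So the assumptions of Lemma \ref{lem:stab} hold in these cases too.

Apply that lemma with the fixed speed $k_\varepsilon$. As $n\to\infty$, for every minimizer $(\gamma,s,c)$ for $(k_\varepsilon,\mathcal T_n)$ from $G$, the pair $(\gamma,s)$ is within $o(1)$ of a pair $(\bar\gamma,\tau_{\bar\gamma})$, where $\bar\gamma$ is $k_\varepsilon$-optimal and starts in $G$. The error is uniform over all minimizers. Now use \eqref{forced}, Lemma \ref{lem:tau}, and the fact that $\delta$ has a positive minimum on $G\cup F_\beta$. For large $n$, all these minimizers satisfy
\begin{gather}
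\gamma(t)\in F_\beta,\qquad s\le2C_0\,\delta(\gamma(0)),\qquad s-t\ge\frac{\delta(\gamma(t))}{2k_{\max}}>0,\label{P1}\\
s-t'\le C_0\,\delta(\gamma(t'))+\varepsilon\qquad\text{for }0\le t'\le s.\label{P2}
\end{gather}
By \eqref{P2}, the time spent in $\{\delta\le\varepsilon\}$ before $s$ is at most $(C_0+1)\varepsilon$. With \eqref{hess}, this gives condition (b) of Proposition \ref{prop:jac}, with $\int_0^s\Lambda\le C$.

In cases (B) and (C), the endpoint $z=\gamma(s)\in S_i$ is within $o(1)$ of $z_i$ by \eqref{close}. Thus $\nabla g_i(z)=q_{z_i}+o(1)$ and $\partial_tk_\varepsilon(s,z)=\partial_tk_\varepsilon(s,z_i)+o(1)$. In case (A), $\nabla g_i=0$. In view of \eqref{H2} and \eqref{dt}, we can fix $n$ so that all minimizers from $G$ satisfy conditions (a)--(d) of Proposition \ref{prop:jac}, with $L\le C$.

\emph{Step 4: change of variables.} Consider $N$, $X_t$, and $J_t$ for the problem $(k_\varepsilon,\mathcal T_n)$. Let $\mathcal O\subset N$ be the set of final data of the minimizers from $G$. It is closed in $N$, because the minimal cost depends continuously on the initial point by Lemma \ref{lem:clock}. We have $X_0(\mathcal O)=G$ and $X_t(\mathcal O)\subset F_\beta$. Proposition \ref{prop:jac} and \eqref{P1} give
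\[
J_t>0,\qquad\delta(X_0)^{-m}J_0\le C\,\delta(X_t)^{-m}J_t\qquad\text{on }\mathcal O.
\]
In particular, $\mathcal O$ is a countable union of compact sets on which $X_t$ is injective. Discarding repeated images, we get a Borel set $\mathcal O'\subset\mathcal O$ that $X_t$ maps bijectively onto $X_t(\mathcal O)$.

If two points of $\mathcal O$ have the same image under $X_t$, then by Lemma \ref{lem:balls} they have the same image under $U_t$. They therefore define the same extremal. It follows that $X_0(\mathcal O')=G$, and the area formula yields
\[
\mm(G)\le\int_{\mathcal O'}\delta(X_0)^{-m}J_0\le C\int_{\mathcal O'}\delta(X_t)^{-m}J_t\le C\,\mm(F_\beta).\qedhere
\]
\end{proof}

\section{The optimal-exit mean field game}\label{sec:mfg}

Let $K:\mathcal P(\Ob)\times\Ob\to\R^+$ be a Borel function. For $\eta\in\mathcal P(\Gamma)$, set $k_\eta(t,x)=K(\rho^\eta_t,x)$. We use the Lagrangian notion of equilibrium of \cite{MS,DM}.

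\begin{definition}
A measure $\eta\in\mathcal P(\Gamma)$ is an \emph{equilibrium} for $\rho_0\in\mathcal P(\Ob)$ if $\rho_0^\eta=\rho_0$ and $\eta$ is concentrated on the optimal trajectories for $k_\eta$.
\end{definition}

\subsection{\texorpdfstring{$L^p$}{Lp} estimates}

We state the main result for any distribution of optimal trajectories. It applies to every equilibrium $\eta$ for which $k=k_\eta$ falls under one of the cases \eqref{cases}.

\begin{theorem}\label{thm:main}
Assume one of the cases \eqref{cases}. Let $\eta$ be a finite measure concentrated on the optimal trajectories for $k$, let $\rho_t=\rho^\eta_t$, and suppose that $\rho_0|_\Omega$ is absolutely continuous. Then $\rho_t|_\Omega$ is absolutely continuous for every $t\ge0$, and
\begin{equation}\label{main}
\|\delta^{m/p'}\rho_t\|_{L^p(\Omega)}\le C^{1/p'}\,\|\delta^{m/p'}\rho_0\|_{L^p(\Omega)}\qquad\text{for all }p\in[1,\infty],
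\end{equation}
where $C$ is the constant of Theorem \ref{thm:comp}.
\end{theorem}

\begin{proof}
For every compact $F\subset\Omega$,
\begin{equation}\label{mass}
\rho_t(F)\le\rho_0(\mathcal S_t(F)).
\end{equation}
By Theorem \ref{thm:comp} and inner regularity, $\rho_t|_\Omega$ is absolutely continuous. The case $p=1$ also follows from \eqref{mass}.

Let $p>1$ and $0\le f\in C_c(\Omega)$. Let $f^*(x)$ be the maximum of $f(\gamma(t))$ over the optimal trajectories from $x$. For $a>0$ we have $\{f^*\ge a\}=\mathcal S_t(\{f\ge a\})$. Theorem \ref{thm:comp} and the layer-cake formula give $\int(f^*)^{p'}\diff\mm\le C\int f^{p'}\diff\mm$. By H\"older's inequality,
\[
\int_\Omega f\rho_t\diff x\le\int_\Omega f^*\rho_0\diff x\le C^{1/p'}\|\delta^{-m/p'}f\|_{L^{p'}(\Omega)}\,\|\delta^{m/p'}\rho_0\|_{L^p(\Omega)}.
\]
Estimate \eqref{main} follows by duality.
\end{proof}

In cases (A) and (B), integration in time removes the weight for a range of exponents.

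\begin{corollary}\label{cor:st}
In the setting of Theorem \ref{thm:main}, let $1<p<d/(d-1)$ in case \textnormal{(A)}, or $1<p<2$ in case \textnormal{(B)}. Then
\[
\|\rho\|_{L^p(\R^+\times\Omega)}\le C_p\|\rho_0\|_{L^p(\Omega)},
\]
where $C_p$ depends also on $p$.
\end{corollary}

\begin{proof}
For $j\geq0$, let $\Omega_j=\{2^{-j-1}<\delta/\diam\Omega\le2^{-j}\}$. Disintegrate $\eta=\int\eta_x\diff\rho_0(x)$ with respect to $e_0$, and set $w_j(t,x)=\eta_x(\{\gamma:\gamma(t)\in\Omega_j\})\in[0,1]$. By Lemma \ref{lem:tau}, $\int_0^\infty w_j(t,x)\diff t\le C2^{-j}$.

The restriction of $\eta$ to $\{\gamma:\gamma(t)\in\Omega_j\}$ has initial density $w_j(t,\cdot)\rho_0$. Applying \eqref{main} to it and using $w_j^p\le w_j$, we get
\[
\int_{\Omega_j}\rho_t^p\diff x\le C_p\,2^{jm(p-1)}\int_\Omega w_j(t,x)\rho_0(x)^p\diff x.
\]
Integrate in $t$ and sum over $j$. The series converges because $m(p-1)<1$.
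\end{proof}

\subsection{Existence of equilibria and the MFG system}

Thanks to these estimates, continuity of $K$ is needed only along weakly convergent densities:
\begin{equation}
\begin{gathered}
K(\mu_n,x)\to K(\mu,x)\text{ for all $x\in\Ob$, whenever $\mu_n\rightharpoonup\mu$ in $\mathcal P(\Ob)$}\\
\text{and the restrictions to $\Omega$ have densities converging weakly in $L^1(\Omega)$.}
\end{gathered}\tag{H7}\label{H7}
\end{equation}

\begin{theorem}\label{thm:ex}
Assume \eqref{H2} and \eqref{H7}, and suppose that the functions $K(\mu,\cdot)$ satisfy the bounds in \eqref{H1} and \eqref{H3} uniformly in $\mu$. Let $\rho_0\in L^1(\Omega)$ be a probability density. Then there exists an equilibrium for $\rho_0$. For every such equilibrium $\eta$, the density $\rho=\rho^\eta$ and the value function $\varphi$ of $k_\eta$ solve
\begin{equation}\label{system}
\left\{\begin{aligned}
&\partial_t\rho-\nabla\cdot\Big(\rho\,K(\rho_t,x)\frac{\nabla\varphi}{|\nabla\varphi|}\Big)=0&&\text{in }\mathcal D'((0,\infty)\times\Omega),\\
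&-\partial_t\varphi+K(\rho_t,x)|\nabla\varphi|=1&&\text{a.e. in }\R^+\times\Omega,\\
&\varphi=g&&\text{on }\R^+\times\partial\Omega.
\end{aligned}\right.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma^*$ be the set of $k_{\max}$-Lipschitz curves $\gamma\in\Gamma$ that are constant after $\tau_\gamma$ and satisfy $\tau_\gamma-t\le C_0\delta(\gamma(t))$ for all $t\geq0$. Suppose that $\gamma_n\in\Gamma^*$, $\gamma_n\to\gamma$, and $\tau_{\gamma_n}\to\tau$. Then $\gamma(\tau)\in\partial\Omega$, and $C_0\delta(\gamma(t))\ge\tau-t>0$ for $t<\tau$, so $\tau=\tau_\gamma$. Hence $\Gamma^*$ is compact, and $\gamma\mapsto\tau_\gamma$ is continuous on it.

With $\mm$ and $C$ as in case (A) of Theorem \ref{thm:comp}, let
\[
\omega(a)=\sup\{\rho_0(E):E\subset\Omega\text{ Borel},\ \mm(E)\le Ca\}.
\]
Then $\omega(a)\to0$ as $a\to0$. Let $\mathcal Q$ be the set of $\eta\in\mathcal P(\Gamma^*)$ such that $\rho_0^\eta=\rho_0$ and $\rho_t^\eta(O)\le\omega(\mm(O))$ for all $t\geq0$ and all open $O\subset\Omega$. This set is convex, and it is compact by the portmanteau theorem.

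For $\eta\in\mathcal P(\Gamma)$, let $\mathcal E(\eta)$ be the set of probability measures with initial marginal $\rho_0$ that are concentrated on the optimal trajectories for $k_\eta$. It is convex. It is nonempty because $e_0$ maps the compact set of optimal trajectories onto $\Ob$, and so has a Borel right inverse. Lemma \ref{lem:tau}, Theorem \ref{thm:comp}, and \eqref{mass} show that $\mathcal E(\eta)\subset\mathcal Q$. In particular, $\mathcal Q$ is nonempty.

We check that $\mathcal E$ has a closed graph over $\mathcal Q$. Let $\eta_n\rightharpoonup\eta$ in $\mathcal Q$. For each $t$, the measures $\rho_t^{\eta_n}|_\Omega$ have locally equi-integrable densities, which therefore converge to $\rho_t^\eta$ weakly in $L^1_{\mathrm{loc}}(\Omega)$. For all but countably many $t$ we have $\eta(\{\tau_\gamma=t\})=0$, and then
\[
\rho_t^{\eta_n}(\Omega)=\eta_n(\{\tau_\gamma>t\})\longrightarrow\eta(\{\tau_\gamma>t\})=\rho_t^\eta(\Omega).
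\]
For these $t$ the densities converge weakly in $L^1(\Omega)$. By \eqref{H7} and dominated convergence, $k_{\eta_n}(\cdot,x)\to k_\eta(\cdot,x)$ in $L^1_{\mathrm{loc}}$ for every $x$.

If $\hat\eta_n\in\mathcal E(\eta_n)$ and $\hat\eta_n\rightharpoonup\hat\eta$, each curve in the support of $\hat\eta$ is a limit of curves in the supports of the $\hat\eta_n$. It is thus optimal for $k_\eta$ by Lemma \ref{lem:stab}, and $\hat\eta\in\mathcal E(\eta)$. The Kakutani--Fan--Glicksberg theorem now gives $\eta\in\mathcal E(\eta)$, which is an equilibrium.

Finally, let $\eta$ be any equilibrium. The last two lines of \eqref{system} come from Proposition \ref{prop:HJ}. By Theorem \ref{thm:main}, the exceptional set of that proposition is negligible for $\mathrm d\rho_t\,\mathrm dt$. Therefore $\gamma'=-k_\eta\nabla\varphi/|\nabla\varphi|$ for $\eta$-almost every $\gamma$ and almost every $t<\tau_\gamma$. The continuity equation follows by integrating $\frac{\mathrm d}{\mathrm dt}\phi(t,\gamma(t))$ in $t$ and $\gamma$, for $\phi\in C_c^\infty((0,\infty)\times\Omega)$.
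\end{proof}

\subsection{Application to the nonlocal model}

The next result allows kernels with a corner, such as $\chi(x)=e^{-|x|}$.

\begin{corollary}\label{cor:model}
Let $K$ be given by \eqref{model}, where $V\in C^{1,1}(\R^+,(0,\infty))$, $\chi\ge0$ is Lipschitz on $\R^d$, and $\psi\ge0$ is bounded and Borel. Suppose that either $\chi\in C^{1,1}$, or $\chi$ is semi-concave and $V$ is non-increasing. Assume \eqref{H2}, with $k_{\max}=\sup K$.

Then every probability density $\rho_0\in L^1(\Omega)$ admits an equilibrium. Every such equilibrium solves \eqref{system} and satisfies \eqref{main}, with a constant independent of $\rho_0$ and of the equilibrium, for
\begin{enumerate}
\item $m=d-1$;
\item $m=1$, if \eqref{H4} holds;
\item $m=0$, if \eqref{H4} holds and either $g$ is constant, or $V$ is non-increasing and $\psi$ is Lipschitz on $\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
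The bounds in \eqref{H1} and condition \eqref{H7} are immediate. Let $I(x)$ be the integral in \eqref{model}. Since $V$ is $C^{1,1}$ and $I$ is Lipschitz,
\[
K(\mu,x+h)+K(\mu,x-h)-2K(\mu,x)\ge V'(I(x))\big[I(x+h)+I(x-h)-2I(x)\big]-C'|h|^2,
\]
with $C'$ independent of $\mu$. Under either assumption on $\chi$, the function $K(\mu,\cdot)$ is thus uniformly semi-convex, so \eqref{H3} and \eqref{H5} hold.

It remains to check \eqref{H6} when $V$ is non-increasing and $\psi$ is Lipschitz. For an equilibrium $\eta$, the argument of $V$ at time $t$ is
\[
\int_{\{\tau_\gamma>t\}}\chi(x-\gamma(t))\,\psi(\gamma(t))\diff\eta(\gamma).
\]
The contribution of each curve is nonnegative and uniformly Lipschitz in $t$ before $\tau_\gamma$, and it is zero from then on. So the difference quotients in $t$ of this integral are bounded above, and those of $k_\eta$ are bounded below. Theorems \ref{thm:main} and \ref{thm:ex} now apply.
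\end{proof}

\subsection{Sharpness of the estimates}\label{sec:sharp}

We write $x=(x',x_d)$ and denote the canonical basis by $(\mathbf e_j)$. A speed that does not depend on time is a function $K$ that does not depend on $\mu$, so the first and last examples below are equilibria.

\begin{example}[The exponent $d-1$]
Let $k=1$, $g=0$, and $\Omega=B(0,4)\setminus\{x_d\le-|x'|\}$, which is a Lipschitz domain. Let $D=\{x_d>|x'|\}$. On $D\cap B(0,2)$ we have $\delta(x)=|x|$, and agents go straight to the origin. If $\rho_0$ is uniform on $D\cap B(0,2)$, with value $c$, then
\[
\rho_t(x)=c\,(1+t/|x|)^{d-1}\qquad\text{on }D\cap B(0,2-t).
\]
Thus $\rho_t\notin L^{d/(d-1)}(\Omega)$ for $0<t<2$, and the range in case (A) of Corollary \ref{cor:st} is optimal.

Next let $\rho_0$ be uniform on $D\cap\{1+\epsilon<|x|<1+2\epsilon\}$. For real $m$ and $p>1$, the ratio of the two norms in \eqref{main} at $t=1$ is of order $\epsilon^{(m-d+1)/p'}$. It is unbounded as $\epsilon\to0$ if $m<d-1$.
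\end{example}

In the remaining examples, $\Omega\subset\{x_d>0\}$ is smooth, bounded, and convex, and it agrees with this half-space in a large ball $B(0,R)$.

\begin{example}[The exponent $1$ and condition \eqref{H6}]
Let $g(z)=-\lambda z_1$ with $0<\lambda<1$, and let $k(t,x)=\zeta(t)\in[1/2,1]$ be non-increasing. Hypotheses \eqref{H1}--\eqref{H5} hold. The bound of Lemma \ref{lem:tau} does not depend on the domain. So, for large $R$, the optimal trajectories from $\{|x'|<1,\ 0<x_d\le1\}$ are those of the half-space. We consider only these initial points.

Set $\Sigma(s)=\int_0^s\zeta$. When $\Sigma(s)\ge x_d$, the least cost for reaching the boundary at time $s$ is
\[
s-\lambda x_1-\lambda\sqrt{\Sigma(s)^2-x_d^2}.
\]
Its derivative in $s$ has almost everywhere the sign of $H(s)-x_d$, where $H=\Sigma\sqrt{1-\lambda^2\zeta^2}$ is strictly increasing. The exit time $\tau$ is therefore determined by $H(\tau-)\le x_d\le H(\tau+)$.

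Suppose first that $\zeta$ is continuous, and let $1/2\le s_1<s_2\le1$. Take $\rho_0$ uniform on $\{|x'|<1,\ H(s_1)<x_d<H(s_2)\}$. At time $s_1$ all agents are still in $\Omega$, in a set of volume at most $C(s_2-s_1)$. If \eqref{main} holds with $m=0$ for some $p>1$ and some constant independent of $t$ and $\rho_0$, H\"older's inequality shows that $H$ is Lipschitz on $[1/2,1]$. Since $\lambda^2\zeta^2=1-H^2/\Sigma^2$, so is $\zeta$. Hence \eqref{H6} cannot be omitted, nor replaced by H\"older continuity in time with an exponent less than $1$.

Now let $\zeta=1$ on $[0,1)$ and $\zeta=1/2$ on $[1,\infty)$. Let $\rho_0$ be a bounded probability density concentrated on
\[
\big\{|x'|<1,\ \sqrt{1-\lambda^2}<x_d<\sqrt{1-\lambda^2/4}\big\}.
\]
All agents leave at time $1$, along the lines $x+t\big(\sqrt{1-x_d^2}\,\mathbf e_1-x_d\mathbf e_d\big)$. This flow multiplies both volumes and $\delta$ by $1-t$. For every real $m$ and $0\le t<1$,
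\[
\|\delta^{m/p'}\rho_t\|_{L^p(\Omega)}=(1-t)^{(m-1)/p'}\|\delta^{m/p'}\rho_0\|_{L^p(\Omega)}.
\]
So the exponent $m=1$ in case (B) is optimal for every $p>1$, and $\rho\notin L^2(\R^+\times\Omega)$.

This last flow is an equilibrium for $K(\mu,x)=(1+\mu(\Omega))/2$, which is \eqref{model} with $\chi=\psi=1$ and $V(a)=(1+a)/2$. Thus, for nonconstant $g$, the monotonicity of $V$ cannot be dropped from Corollary \ref{cor:model}(c).
\end{example}

\begin{example}[Condition \eqref{H3}]
We use the branching of geodesics of $C^{1,\alpha}$ metrics, which goes back to Hartman and Wintner \cite{HW}. Let $0<\alpha<1$, $b=(1+\alpha)/2$, $g=0$, and
\[
k(x)=(1+|x_1|^{1+\alpha})^{-1/2},
\]
so that $k\in C^{1,\alpha}(\Ob)$. An optimal trajectory $\gamma$ starting near $\mathbf e_d$ leaves through the flat part of $\partial\Omega$, at a time $\tau\in(1/2,2)$.

The Maximum Principle applies to $C^1$ dynamics. Since $k$ does not depend on time, it gives $k|p|\equiv1$, $\gamma'=-k^2p$, $p'=\nabla k/k$, and $p_1(\tau)=0$. As a function of $\sigma=\int_t^\tau k(\gamma)^2$, the first coordinate $y=\gamma_1$ then solves
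\[
\ddot y=b|y|^\alpha\operatorname{sgn}y,\qquad\dot y(0)=0.
\]
The product $y\dot y$ is non-decreasing, hence nonnegative.

Suppose that $y(\sigma_0)>0$. The function $\bar y(\sigma)=((1-b)(\sigma-\sigma_0))^{1/(1-b)}$ solves the same differential equation for $\sigma\geq\sigma_0$. The difference $y-\bar y$ is positive at $\sigma_0$, has a nonnegative derivative there, and is convex as long as it is positive. So $y>\bar y$ for $\sigma\geq\sigma_0$. The case $y(\sigma_0)<0$ is symmetric, and we conclude that
\[
\gamma_1(1/2)\ne0\quad\Longrightarrow\quad|\gamma_1(0)|>\big((1-b)k_{\min}^2/2\big)^{1/(1-b)}.
\]
If $\rho_0$ is uniform on a small ball centered at $\mathbf e_d$, then $\rho_{1/2}$ is concentrated on $\Omega\cap\{x_1=0\}$. Without \eqref{H3}, even absolute continuity can be lost.
\end{example}

\end{document}
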